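# Adjustment Circuits: Scalable Estimation of Causal Identification Formulas

Claude

*Autonomous unpublished manuscript*

## Abstract

Identification algorithms express causal effects through integrals, products and ratios of the available distributions. Jung, Tian and Bareinboim (2024) gave a polynomial-time estimator with a finite-sample guarantee for the *unified covariate adjustment* (UCA) class, and left scalable estimation beyond that class open. We extend both results to arbitrary integral–product–ratio formulas in several distributions, assuming bounded outcomes and bounded overlap. The cost is linear in the length of the formula. For an effect identified from observations, experiments or other populations in a diagram with $m$ variables, at most $m^2$ binary classifications and $m^2$ regressions per fold suffice. Our guarantee depends on the learners only through their excess risks $\epsilon_\pi^2$ and $\epsilon_\mu^2$ on the problems they are given. The bias is of order $\epsilon_\pi(\epsilon_\mu+\epsilon_\pi)$, with explicit constants. We show that this order is optimal for black-box fits on the napkin graph. For UCA, the term $\epsilon_\pi^2$ is absent.

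## 1 Introduction

Identification turns a causal query into a formula in the available distributions, and estimation evaluates that formula from samples. Complete identification algorithms exist for observational data (obsID; Tian and Pearl, 2003; Shpitser and Pearl, 2006; Huang and Valtorta, 2006) and for collections of experiments (gID; Lee et al., 2019; Kivva et al., 2022). They also exist for several populations (Lee et al., 2020) and for counterfactuals (Correa et al., 2021). Their outputs nest integrals, products and ratios.

The debiased estimators for general obsID and gID formulas (Jung et al., 2021, 2023) sum over joint values of the variables, at a worst-case cost exponential in their number. Jung, Tian and Bareinboim (2024), henceforth JTB, avoid these sums for UCA estimands, which are means under a single product of conditional distributions. They exhibit two kinds of formula outside UCA: quotients, such as the napkin estimand, and products whose conditioning sets are not nested. They leave open the scalable estimation of general obsID and gID estimands.

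A quotient conditions a distribution that has itself been computed and from which no samples are available. A regression under that distribution must use estimated weights, so the error of one fit enters the next. We bound both the computation and this propagation of error. Table 1 shows the scope.

| Estimands | Earlier debiased estimators | Learner calls per fold here |
|---|---|---|
| UCA | polynomial time | 2 per factor |
| Napkin | specific to this graph | 4 |
| obsID, gID | exponential time | at most $2m^2$ |
| Transportability | special cases | at most $2m^2$ |
| Counterfactual and other formulas | special cases | 2 per product or ratio |

Table 1: Scope. Here $m$ is the number of variables in the diagram.

Our contributions are the following.

1. We introduce *adjustment circuits* and show that they express all the estimands in Table 1 compactly (Theorem 1).
2. We give an estimator whose cost is linear in the size of the circuit (Theorem 2). Our main result bounds its entire error, in finite samples, through the excess risks of the learners (Theorem 4).
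3. We prove a lower bound that matches the dependence of the bias on the two excess risks (Theorem 5).

**Notations.** All spaces are standard Borel. For a finite measure $Q$, write $Q[g]=\int g\,dQ$ and $\|g\|_Q=Q[g^2]^{1/2}$. The measure with density $g$ with respect to $Q$ is $gQ$. We observe independent i.i.d. samples $\mathcal D^k\sim P^k$ of sizes $n_k$, for $k\le K$. Put $n=\min_k n_k$ and $n_{\max}=\max_k n_k$. The sample mean over $\mathcal D$ is $\mathbb E_{\mathcal D}$. A law or Markov kernel is *known* if we can draw from it.

**Structural causal models.** A diagram $\mathcal G$ has topologically ordered vertices $V=\{1,\dots,m\}$. Variable $V_i$ has a conditional density $p_i(v_i\mid v_{\mathrm{pa}(i)},u_i)$ with respect to a $\sigma$-finite measure $\nu_i$. Here $u_i$ is a subvector of independent latent variables $U$, and vertices that share a latent variable are joined by a bidirected edge. Variables may be continuous or vector valued. Those that a query fixes to a value are discrete.

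The *c-components* of a graph are its components under bidirected edges. The *c-factor* of $T\subseteq V$ is $q[T](v)=\mathbb E\prod_{i\in T}p_i(v_i\mid v_{\mathrm{pa}(i)},U_i)$. We write $\mathcal G[T]$ for the induced subgraph and $T_{<i}=\{l\in T:l<i\}$.

**Related work.** Product remainders for chains of regressions are well known (Luedtke et al., 2017; Rotnitzky et al., 2017; Chernozhukov et al., 2022). Proposition 1 applies the same telescoping to a circuit. Chernozhukov et al. (2022) also bound the accumulation of error in recursively learned Riesz representers along a chain. Guo and Nabi (2024) treat primal-fixable effects, and Guo et al. (2025) treat the napkin graph, including covariates. For general diagrams, Bhattacharya et al. (2022) give a nested weighting estimator and Rahman et al. (2024) give a generative sampler. Our construction shares with them the idea of following identification through intermediate distributions.

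Luedtke (2024) obtains influence functions of composed functionals by reverse-mode differentiation and fits the nuisances in a forward and a backward pass. Our algorithm follows that pattern, and its linear cost is the principle of Baur and Strassen (1983). To our knowledge, Theorems 4 and 5 have no counterpart in these works.

We also use cross-fitting (Chernozhukov et al., 2018), the link between classification and density ratios (Menon and Ong, 2016), and the structure-agnostic formulation of lower bounds (Balakrishnan et al., 2023; Jin and Syrgkanis, 2024). Efficiency under the equality constraints of a diagram (Nabi et al., 2026; Wei, 2026) is a separate question that we do not address.

## 2 Adjustment Circuits

**Definition 1 (Adjustment circuit).** An *adjustment circuit* is a sequence of finite measures $Q_1,\dots,Q_J$, called gates. The first $K$ are the *inputs* $Q_k=P^k$. Every later gate $j$ has parents among the earlier gates and is of one of two types.

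- A *kernel gate* has one parent $c=c(j)$. It is the image $Q_j=Q_c\sigma_j$ under a known Markov kernel $\sigma_j$.
- A *ratio gate* has parents $a=a(j)$, $b=b(j)$ and $c=c(j)$, with $Q_a\ll Q_b$. It has a known map $S_j$ from the space of $Q_c$ to that of $Q_b$, and
$$Q_j=\pi_j(S_j)\,Q_c,\qquad \pi_j=dQ_a/dQ_b .$$

The *value* of the circuit is $\psi_0=Q_J[f]$, for a known $f$ with $|f|\le1$.

Let $\mathcal R$ be the set of ratio gates and $N=|\mathcal R|$. We discard gates from which no path leads to $J$.

Kernel gates can drop variables, append constants and apply policies. A ratio gate is an *adjustment gate* if its parent $b$ is the kernel gate that applies $S_j$ to $Q_c$. It then draws $S_j$ from $Q_a$ and the remaining variables from $Q_c(\cdot\mid S_j)$. A circuit is *flat* if the parents $b$ and $c$ of every ratio gate are obtained from the inputs by kernel gates alone.

**Example 1 (Back-door).** The law $P(z)\mathbb 1_x(X)P(y\mid X,z)$ is given by one adjustment gate, with ratio $\mathbb 1_x(X)/P(X\mid Z)$.

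**Example 2 (Napkin with a covariate).** Take $W\to R\to X\to Y$, $W\leftrightarrow X$ and $W\leftrightarrow Y$, and let $C$ be a parent of all four variables. Then
$$\mathbb E[Y\mid do(x)]=\sum_cP(c)\frac{\sum_w\mathbb E[Y\mathbb 1_x(X)\mid c,w,r]P(w\mid c)}{\sum_wP(x\mid c,w,r)P(w\mid c)} .$$
This is the mean of $Y$ under the second of two adjustment gates:
$$Q_{\rm in}=P(C,W)\mathbb 1_r(R)P(X,Y\mid C,W,R),\qquad Q_{\rm out}=P(C)\mathbb 1_x(X)Q_{\rm in}(\cdot\mid C,X).$$
The circuit is not flat.

**Assumption 1 (Overlap).** For a known $\kappa\ge4$, every ratio gate satisfies $Q_a\le\kappa Q_b$ and $Q_c\circ S_j^{-1}\le\lambda_jQ_b$. Here $\lambda_j=1$ at adjustment gates, where the second condition is automatic, and $\lambda_j=\kappa$ at other ratio gates.

**Definition 2 (Sensitivity).** Give weight $1$ to the edge into a kernel gate. Give weights $\lambda_j$, $\kappa\lambda_j$ and $\kappa$ to the edges from $a$, $b$ and $c$ into a ratio gate $j$. The weight of a path is the product of its edge weights, and a path of length zero has weight $1$.

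Let $B_j$ be the total weight of the paths from $j$ to $J$. Let $\gamma_j$ be the total weight of the paths that end at $j$ and start at an input or a ratio gate. The *sensitivity* is $\Gamma=\gamma_J$.

Thus $\gamma_k=1$ at inputs, $\gamma_j=\gamma_c$ at kernel gates, and
$$\gamma_j=1+\lambda_j\gamma_a+\kappa\lambda_j\gamma_b+\kappa\gamma_c\quad(j\in\mathcal R),\qquad \gamma_jB_j\le\Gamma,\qquad \sum_{k\le K}B_k\le\Gamma. \tag{1}$$

We consider three classes of estimands.

*Formulas.* Fix a known product probability measure $\rho$, counting copies such as $x'$ as separate coordinates. A *formula* is a sequence of $\rho$-integrable functions. Each is either the $\rho$-density of an input or of a known law on some of the coordinates, or is obtained from earlier functions. The allowed steps are integrating out a coordinate, exchanging two copies of a variable, multiplying, and dividing by a positive function. The value is $\rho[fF]$, where $F$ is the last function.

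Fixing a discrete variable amounts to multiplying by the density of a point mass and integrating. Marginalization, conditioning and the chain rule are also made of these steps. Formulas therefore include the outputs of the identification algorithms in Section 1.

*Products of conditionals.* These are means of $f$ under $\prod_{i=1}^NP^{k(i)}(\mathbf C_i\mid\mathbf S_i,\mathbf X_i=\mathbf x_i)$, with known policies allowed between the factors. Here $\mathbf S_i$ is any set of earlier variables disjoint from $\mathbf X_i$. This class contains UCA and the non-nested example in JTB's Appendix C.3.2.

*Products of c-factors.* Let input $k$ come from a model with diagram $\mathcal G$ and c-factors $q^k$, in which a possibly empty set $I_k$ is randomized. Its density is $\varpi_k(v_{I_k})\,q^k[V\setminus I_k](v)$, where $\varpi_k$ is the design density.

Let $D\subseteq T_0=V\setminus I_k$ be connected by bidirected edges. Let $A_t$ be the ancestors of $D$ in $\mathcal G[T_t]$, including $D$. Let $T_{t+1}$ be the c-component of $\mathcal G[A_t]$ that contains $D$. We say $D$ is *identified from input $k$ in $d\ge1$ rounds* if $T_d=D$. This is the procedure of Tian and Pearl (2003), and one can always take $d\le m$. Consider
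$$\psi_0=\int f(v_O)\prod_{D\in\mathcal C}q^{k(D)}[D](v)\Big|_{v_{X_D}=x_D}\,d\nu(v_O), \tag{2}$$
where $\mathcal C$ partitions $O\subseteq V$, $X_D\cap D=\emptyset$, and $\mathrm{pa}(D)\subseteq O\cup X_D$.

Whenever the obsID, gID or transportability algorithm identifies $\mathbb E[f(Y)\mid do(x)]$, the effect has the form (2), with each $D$ identified from some input $k(D)$. In that case $O$ is the set of ancestors of $Y$ in $\mathcal G[V\setminus X]$, the sets $D$ are the c-components of $\mathcal G[O]$, and $X_D=X$.

**Theorem 1 (Expressiveness).** *In parts 2 and 3, assume that the inputs have positive densities.*

1. *Every formula has a circuit with $O(1)$ gates per step and one ratio gate per multiplication or division. Assumption 1 holds if all its functions are at most $\sqrt\kappa$ and all denominators are at least $1/\sqrt\kappa$.*
2. *A product of $N$ conditionals has a flat circuit with $N$ adjustment gates and $\Gamma\le3N\kappa$.*
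3. *If every $D$ in (2) is identified in at most $d$ rounds, then (2) has a circuit with $J=O(m^2)$, $N\le m^2$ and $\Gamma\le(3m\kappa)^d$. All its ratio gates are adjustment gates.*

*Each circuit can be constructed in polynomial time.*

In parts 2 and 3, Assumption 1 asks only for an upper bound on the ratios $\pi_j$.

## 3 Scalable Estimator for Adjustment Circuits

Each ratio gate carries two fitted functions on the space of $Q_b$: a ratio $\hat\pi_j$ and a regression $\hat\mu_j$. They are *admissible* if $0\le\hat\pi_j\le\kappa$ and $|\hat\mu_j|\le\lambda_jB_j$.

Every gate other than an input has exactly one $c$-parent, so the $c$-edges form a forest rooted at the inputs. A *run* from an observation $z$ of input $k$ sets the state $Z_k=z$ and the weight $\omega_k=1$. It then visits the tree of $k$:

- at a kernel gate, it independently draws $Z_j\sim\sigma_j(\cdot\mid Z_c)$ and sets $w_j=1$;
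- at a ratio gate, it sets $Z_j=Z_c$ and $w_j=\hat\pi_j(S_j(Z_c))$.

In both cases $\omega_j=w_j\omega_c$. The *scores* are then computed in reverse order:
$$H_i=\mathbb 1\{i=J\}f(Z_i)+\sum_{j:a(j)=i}\hat\mu_j(Z_i)-\sum_{j:b(j)=i}(\hat\pi_j\hat\mu_j)(Z_i)+\sum_{j:c(j)=i}w_jH_j. \tag{3}$$
The recursion follows only $c$-edges, so a run visits each gate at most once, however often the circuit reuses it. For admissible fits, $|H_i|\le B_i$ by backward induction. Let $\hat h_i(z)$ be the mean of $H_i$ when the run is started at gate $i$ in state $z$.

In Example 2, the score of an observation is
$$\hat\mu_{\rm out}(C,x)+\hat\mu_{\rm in}(C,W,r)+\hat\pi_{\rm in}\{\hat\pi_{\rm out}(Y-\hat\mu_{\rm out})-\hat\mu_{\rm in}\}.$$

For $j\in\mathcal R$ and bounded $h$, define $\mathsf E_jh$ by
$$Q_b[g\,\mathsf E_jh]=Q_c[g(S_j)h]\quad\text{for all bounded }g.$$
At an adjustment gate this is $\mathbb E_{Q_c}[h\mid S_j]$. We take versions with $|\mathsf E_jh|\le\lambda_j\|h\|_\infty$ and $0\le\pi_j\le\kappa$ everywhere. The *true* nuisances are $\pi_j$ and $\mu_j=\mathsf E_jh_j$, where $h_j$ is $\hat h_j$ computed from the true nuisances of the later gates.

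**Proposition 1 (Product remainder).** *For any bounded fits,*
$$\mathrm{Rem}:=\sum_{k\le K}P^k[\hat h_k]-\psi_0=\sum_{j\in\mathcal R}Q_{b(j)}\big[(\hat\pi_j-\pi_j)(\mathsf E_j\hat h_j-\hat\mu_j)\big].$$

For UCA, this is the identity reached at the end of the proof of JTB's Lemma D.2. In general it does not yet bound the error by anything a learner controls, because we have no samples from $Q_{b(j)}$.

The learners are given the following weighted losses, with the convention $0\cdot\infty=0$:
$$\mathcal L^\pi_j(\pi)=\mathbb E\big[\omega_a\log(1+1/\pi(Z_a))\big]+\mathbb E\big[\omega_b\log(1+\pi(Z_b))\big],$$
$$\mathcal L^\mu_j(\mu)=\mathbb E\big[\omega_b\,\mu(Z_b)^2\big]-2\,\mathbb E\big[\omega_cH_j\,\mu(S_j(Z_c))\big].$$
The expectations are over runs from fresh observations, with the fits held fixed. The first loss is the log loss of a binary classifier with odds $\pi$. At an adjustment gate, the second is the weighted squared loss for regressing $H_j$ on $S_j$, up to an additive constant.

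**Algorithm 1.** The parameters are the number of folds $L\ge2$ and the number of runs $M\ge1$.

1. Split every sample into $L$ equal folds.
2. For each fold $\ell$, make one run from every observation outside that fold, and do the following.
   - For $j\in\mathcal R$ in increasing order, fit an admissible $\hat\pi_j$ to the sample version of $\mathcal L_j^\pi$ and update the weights.
   - For $j\in\mathcal R$ in decreasing order, fit an admissible $\hat\mu_j$ to the sample version of $\mathcal L_j^\mu$ and update the scores.
   - For every observation in fold $\ell$ of $\mathcal D^k$, let $\bar H$ be the average of $H_k$ over $M$ fresh runs.
3. Return $\hat\psi=\sum_{k\le K}\mathbb E_{\mathcal D^k}[\bar H]$.

**Theorem 2 (Scalability).** *Algorithm 1 makes $2NL$ learner calls, each on at most $2n_{\max}$ weighted points. Its other work is $O((L+M)Jn_{\max})$ kernel draws, function evaluations and arithmetic operations. For the effects in (2), this is at most $2m^2L$ calls and $O((L+M)m^2n_{\max})$ operations.*

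### 3.1 Error analysis

Assumption 1 holds throughout. We first identify the partial influence functions (PIFs).

**Theorem 3 (PIF for circuits).** *Let $\phi^k=h_k-P^k[h_k]$. If $P^k$ is replaced by $(1+\theta g)P^k$, with $g$ bounded and centered, the value of the circuit becomes $\psi_0+\theta P^k[g\phi^k]+O(\theta^2)$.*

Hence
$$s^2=\sum_{k\le K}\|\phi^k\|^2_{P^k}/n_k$$
is the efficiency bound for the value of the circuit when the inputs are unrestricted.

**Definition 3 (Accuracy).** Admissible fits are *$(\epsilon_\pi,\epsilon_\mu)$-accurate* if, for every $j\in\mathcal R$ and all admissible $\pi$ and $\mu$,
$$\mathcal L_j^\pi(\hat\pi_j)\le\mathcal L_j^\pi(\pi)+\epsilon_\pi^2,\qquad \mathcal L_j^\mu(\hat\mu_j)\le\mathcal L_j^\mu(\mu)+(\lambda_jB_j)^2\epsilon_\mu^2. \tag{4}$$

The factor $\lambda_jB_j$ rescales the regression to $[-1,1]$. Each learner is judged only on the weights and labels that it received.

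**Theorem 4 (Finite sample guarantee).** *Suppose that, with probability at least $1-\beta$, the fits of every fold are $(\epsilon_\pi,\epsilon_\mu)$-accurate. For $\alpha\in(0,1)$, put $t=\log(2(L+1)/\alpha)$ and*
$$\Delta=\kappa^2N\Gamma(\epsilon_\mu+14\Gamma\epsilon_\pi),\qquad \varrho=4\epsilon_\pi\Delta+\Big(\Delta+\frac\Gamma{\sqrt M}\Big)\sqrt{\frac{2Lt}n}+\frac{4L\Gamma t}n .$$

1. *With probability at least $1-\alpha-\beta$,*
$$\Big|\hat\psi-\psi_0-\sum_{k\le K}\mathbb E_{\mathcal D^k}[\phi^k]\Big|\le\varrho .$$
2. *With probability at least $1-\alpha-\beta$,*
$$|\hat\psi-\psi_0|\le s\sqrt{2t}+\varrho .$$
3. *If $s>0$ and $\Phi$ is the standard normal distribution function, then*
$$\sup_x\Big|\Pr\Big(\frac{\hat\psi-\psi_0}s\le x\Big)-\Phi(x)\Big|\le\frac{2\Gamma}{ns}+\frac{\varrho}{\sqrt{2\pi}\,s}+\alpha+\beta .$$

*For a flat circuit, the term $4\epsilon_\pi\Delta$ can be replaced by $4\kappa^2N\Gamma\epsilon_\pi\epsilon_\mu$.*

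The dimensions and cardinalities of the variables enter $\varrho$ only through $\kappa$ and the excess risks. For the effects in (2) with a bounded number of rounds, all constants are polynomial in $m$ and $\kappa$. The Monte Carlo error is already of order $n^{-1/2}$ when $M=1$.

JTB's Theorem 4 covers UCA and is stated in terms of the errors of the nuisances and of the fitted PIFs. Theorem 4 covers every circuit and derives these errors from the excess risks. It also replaces their deviation factor $K\sqrt{2/\alpha}$ by $\sqrt{2t}$, and its normal approximation is for $\hat\psi$ itself. We assume bounded outcomes and ratios, whereas JTB assume finite moments.

**Corollary 4 (Asymptotic error).** *Fix the circuit and $L$, and let $n\to\infty$ with $\liminf ns^2>0$. Suppose that $M\to\infty$, that $\beta,\epsilon_\pi,\epsilon_\mu\to0$, and that $\epsilon_\pi(\epsilon_\mu+\epsilon_\pi)=o(n^{-1/2})$. Let $\hat s^2=\sum_k\hat V_k/n_k$, where $\hat V_k$ is the sample variance of $\bar H$ in $\mathcal D^k$. Then $(\hat\psi-\psi_0)/\hat s$ converges in distribution to $\mathcal N(0,1)$.*

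For a fixed circuit, it is enough that the learners compete with the true nuisances. Their model classes then need to contain only $\pi_j$ and $\mu_j$, and not the minimizers of the weighted losses.

**Proposition 2 (Well-specified classes).** *Suppose each $\pi_j$ vanishes on a known set and is at least $1/\kappa$ elsewhere, and that $\hat\pi_j$ has the same property with the same set. Take $\mu_j$ and $\hat\mu_j$ to vanish on that set. If (4) is required only for $\pi=\pi_j$ and $\mu=\mu_j$, then parts 1–3 of Theorem 4 hold with $\Delta=C(\epsilon_\mu+\epsilon_\pi)$, and Corollary 4 holds. The constant $C$ depends only on $\kappa$ and $J$.*

### 3.2 Lower bound

Outside flat circuits, our bias bound contains $\epsilon_\pi^2$ even when every regression is solved exactly. No other use of the same fits avoids this term in general.

**Theorem 5 (Optimality).** *Consider Example 2 with $r=x=1$ and $\kappa=4$. There are fixed admissible fits with the following property. Take any $\epsilon_\pi,\epsilon_\mu\in[0,1/4]$, any $n$, and any estimator $\tilde\psi$ based on these fits and $n$ observations. Then there is a causal model compatible with the diagram in which Assumption 1 holds, the fits are $(\epsilon_\pi,\epsilon_\mu)$-accurate, and*
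$$\Pr\big(|\tilde\psi-\psi_0|\ge\epsilon_\pi(\epsilon_\mu+\epsilon_\pi)/4\big)\ge1/3 .$$

The theorem does not exclude faster rates under smoothness assumptions or with accuracy guarantees for additional fits.

## 4 Conclusions

Estimating an identification formula reduces to two supervised learning problems per product or ratio. The bias is of second order in the learners' errors, and its order is optimal in the sense of Theorem 5. This gives the scalable estimator for general obsID and gID estimands that JTB left open.

The number of operations is polynomial for every diagram. The sample size needed for a small error depends on $\Gamma$, which can grow exponentially with the number of identification rounds. It also depends on $\kappa$, which can be large when a high-dimensional variable is redrawn from a poor reference law. We have not optimized the powers of these constants, and we report no experiments.

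## References

Balakrishnan, S., Kennedy, E. H., and Wasserman, L. (2023). The fundamental limits of structure-agnostic functional estimation. arXiv:2305.04116.

Baur, W. and Strassen, V. (1983). The complexity of partial derivatives. *Theoretical Computer Science*, 22.

Bhattacharya, R., Nabi, R., and Shpitser, I. (2022). Semiparametric inference for causal effects in graphical models with hidden variables. *JMLR*, 23.

Chernozhukov, V., Chetverikov, D., Demirer, M., Duflo, E., Hansen, C., Newey, W., and Robins, J. (2018). Double/debiased machine learning for treatment and structural parameters. *Econometrics Journal*, 21.

Chernozhukov, V., Newey, W., Singh, R., and Syrgkanis, V. (2022). Automatic debiased machine learning for dynamic treatment effects and general nested functionals. arXiv:2203.13887, revised 2026.

Correa, J., Lee, S., and Bareinboim, E. (2021). Nested counterfactual identification from arbitrary surrogate experiments. *NeurIPS*.

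Guo, A., Liu, L., Benkeser, D., and Nabi, R. (2025). Causal inference with the Napkin graph. arXiv:2512.19861.

Guo, A. and Nabi, R. (2024). Average causal effect estimation in DAGs with hidden variables: Beyond back-door and front-door criteria. arXiv:2409.03962.

Huang, Y. and Valtorta, M. (2006). Pearl's calculus of intervention is complete. *UAI*.

Jin, J. and Syrgkanis, V. (2024). Structure-agnostic optimality of doubly robust learning for treatment effect estimation. arXiv:2402.14264.

Jung, Y., Díaz, I., Tian, J., and Bareinboim, E. (2023). Estimating causal effects identifiable from a combination of observations and experiments. *NeurIPS*.

Jung, Y., Tian, J., and Bareinboim, E. (2021). Estimating identifiable causal effects through double machine learning. *AAAI*.

Jung, Y., Tian, J., and Bareinboim, E. (2024). Unified covariate adjustment for causal inference. *NeurIPS*.

Kivva, Y., Mokhtarian, E., Etesami, J., and Kiyavash, N. (2022). Revisiting the general identifiability problem. *UAI*.

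Lee, S., Correa, J., and Bareinboim, E. (2019). General identifiability with arbitrary surrogate experiments. *UAI*.

Lee, S., Correa, J., and Bareinboim, E. (2020). General transportability: Synthesizing observations and experiments from heterogeneous domains. *AAAI*.

Luedtke, A. (2024). Simplifying debiased inference via automatic differentiation and probabilistic programming. arXiv:2405.08675.

Luedtke, A., Sofrygin, O., van der Laan, M., and Carone, M. (2017). Sequential double robustness in right-censored longitudinal models. arXiv:1705.02459.

Menon, A. and Ong, C. S. (2016). Linking losses for density ratio and class-probability estimation. *ICML*.

Nabi, R., Guo, A., and Liu, L. (2026). Toward a semiparametric efficiency theory under equality constraints in nested Markov models. arXiv:2608.24602.

Rahman, M. M., Jordan, M., and Kocaoglu, M. (2024). Conditional generative models are sufficient to sample from any causal effect estimand. arXiv:2402.07419.

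Robins, J., Tchetgen Tchetgen, E., Li, L., and van der Vaart, A. (2009). Semiparametric minimax rates. *Electronic Journal of Statistics*, 3.

Rotnitzky, A., Robins, J., and Babino, L. (2017). On the multiply robust estimation of the mean of the g-functional. arXiv:1705.08582.

Shevtsova, I. (2010). An improvement of convergence rate estimates in the Lyapunov theorem. *Doklady Mathematics*, 82.

Shpitser, I. and Pearl, J. (2006). Identification of joint interventional distributions in recursive semi-Markovian causal models. *AAAI*.

Tian, J. and Pearl, J. (2003). On the identification of causal effects. Technical Report R-290-L, UCLA.

Wei, H. (2026). Recursive-head geometry and order-free efficient inference in finite-state nested Markov models. arXiv:2609.17939.

## A Proofs

### A.1 Proof of Theorem 1

**Part 1.** Represent a function $F$ by the measure $F\rho$. Known laws, including $\rho$, are kernel gates that ignore their argument. The density of an input is represented by appending the missing coordinates from $\rho$. Integration redraws a coordinate from $\rho$, and exchanging copies permutes coordinates.

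Take $S_j$ to be the identity. The product $FF'$ is the ratio gate with $(Q_a,Q_b,Q_c)=(F\rho,\rho,F'\rho)$. The quotient $F/F'$ is the ratio gate with $(F\rho,F'\rho,\rho)$. In both cases the stated bounds give Assumption 1.

**Part 2.** Choose a known positive reference density $\rho_l$ for each variable. Start from the law on a one-point space and append the factors in order. A policy is a kernel gate.

Suppose the product so far is a law $\Psi$ on a set $E$ of variables. Let $Q_a$ be $\Psi$ with the constant $\mathbf x_i$ appended. Obtain $Q_c$ from $P^{k(i)}$ by keeping $(\mathbf S_i,\mathbf X_i,\mathbf C_i)$ and drawing independent $V'_l\sim\rho_l$ for $l\in E\setminus\mathbf S_i$. Use the adjustment gate with
$$S_j=(V'_{E\setminus\mathbf S_i},\mathbf S_i,\mathbf X_i).$$

The law $Q_b$ of $S_j$ has a positive density and $\mathbf X_i$ is discrete, so $Q_a\ll Q_b$. The fresh draws do not affect the conditional law of $\mathbf C_i$. The gate therefore multiplies $\Psi$ by the $i$th factor.

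If the sources of all factors have $\gamma\le\bar\gamma$, each step adds at most $1+2\kappa\bar\gamma$ to $\gamma$. Hence
$$\Gamma\le1+N(1+2\kappa\bar\gamma)\le3N\kappa\bar\gamma. \tag{5}$$
Here the sources are inputs, so $\bar\gamma=1$ and the circuit is flat.

**Part 3.** Fix $D$ and its input, and drop the index $k$. We use three standard properties of c-factors (Tian and Pearl, 2003).

- (i) $q[T]$ depends only on $v_{T\cup\mathrm{pa}(T)}$.
- (ii) If $A$ is ancestral in $\mathcal G[T]$, then integrating $v_{T\setminus A}$ out of $q[T]$ gives $q[A]$.
- (iii) If no bidirected edge joins the disjoint sets $T$ and $T'$, then $q[T\cup T']=q[T]q[T']$.

They hold for densities as well: (i) by definition, (ii) by integrating in reverse order, and (iii) by independence of the latent variables. For $A\subseteq T_0$, the function $q[A]$ is positive wherever $q[T_0]$ is. It is finite almost everywhere by (ii).

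For $A\subseteq T_0$, let $P_A$ be the law with density
$$\varpi(v_I)\,q[A](v)\prod_{l\in T_0\setminus A}\rho_l(v_l).$$
Then $P_{T_0}$ is the input. Integrating in reverse order gives the conditional density of $V_i$ given $V_{<i}$ under $P_A$. For $i\in I$, it is the corresponding conditional of $\varpi$. For $i\in T_0\setminus A$, it is $\rho_i$. For $i\in A$, it is
$$g_{A,i}=q[A_{\le i}]/q[A_{<i}].$$
By (iii), $g_{A,i}=g_{T,i}$ whenever $T$ is a c-component of $\mathcal G[A]$ and $i\in T$.

*Ancestor step.* By (ii), the kernel gate that redraws $V_{T_t\setminus A_t}$ from the reference densities maps $P_{T_t}$ to $P_{A_t}$.

*Component step.* Put $A=A_t$ and $T=T_{t+1}$. The laws $P_A$ and $P_T$ have the same conditionals except at the elements $i_1<\dots<i_p$ of $A\setminus T$. Set $P^{(0)}=P_A$. Let $P^{(l)}$ be the adjustment gate with $Q_c=P_A$ and $S_j=V_{\le i_l}$, whose parent $Q_a$ takes $V_{<i_l}$ from $P^{(l-1)}$ and draws $V_{i_l}\sim\rho_{i_l}$.

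By induction, $P^{(l)}$ is $P_A$ with its conditionals at $i_1,\dots,i_l$ replaced by the reference densities. So $P^{(p)}=P_T$. This step uses $|A\setminus T|$ adjustment gates and multiplies $\gamma$ by at most $1+m(1+2\kappa)\le3m\kappa$.

Alternate these steps until $D$ is a c-component of the current $\mathcal G[A]$. This takes at most $d-1$ component steps. The sets $A_t\setminus T_{t+1}$ are disjoint and avoid $D$, so at most $m-|D|$ adjustment gates are used. The resulting law $P_A$ has a positive density and $\gamma\le(3m\kappa)^{d-1}$.

*Assembly.* For $i\in D$, put $\mathbf S_i=O_{<i}\setminus X_D$ and $\mathbf X_i=(X_D)_{<i}$. By (i), $g_{D,i}$ depends only on $v_i$ and these variables. It is therefore the conditional density of $V_i$ given $(\mathbf S_i,\mathbf X_i)$ under $P_A$. Also, $\prod_{i\in D}g_{D,i}=q[D]$.

Thus (2) is a mean under a product of $|O|$ conditionals of the laws just constructed. Apply part 2 with these laws as sources. By (5), $\Gamma\le(3m\kappa)^d$, and
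$$N\le\sum_{D\in\mathcal C}(m-|D|)+|O|=m|\mathcal C|\le m^2.$$
There are $O(1)$ kernel gates per adjustment gate and per round, so $J=O(m^2)$. The construction requires only the computation of ancestors and c-components. ∎

### A.2 Proof of Proposition 1

Take means in (3). Then $\hat h_J=f$, and for $i<J$ the function $\hat h_i$ is the sum of the *messages* sent to $i$:

- a kernel gate $j$ sends $\sigma_j\hat h_j$ to $c$;
- a ratio gate $j$ sends $\hat\mu_j$ to $a$, $-\hat\pi_j\hat\mu_j$ to $b$, and $\hat\pi_j(S_j)\hat h_j$ to $c$.

Integrate each message against the measure of its recipient. Summing by recipient gives $\sum_{i\le J}Q_i[\hat h_i]-\psi_0$.

Now sum by sender. A kernel gate contributes $Q_j[\hat h_j]$. Since $Q_j[\hat h_j]=Q_b[\pi_j\mathsf E_j\hat h_j]$ at a ratio gate, such a gate contributes
$$Q_b[\pi_j\hat\mu_j-\hat\pi_j\hat\mu_j+\hat\pi_j\mathsf E_j\hat h_j]=Q_j[\hat h_j]+Q_b[(\hat\pi_j-\pi_j)(\mathsf E_j\hat h_j-\hat\mu_j)].$$
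Equate the two sums and cancel $Q_j[\hat h_j]$ for $j>K$. ∎

### A.3 Proof of Theorem 2

The states do not depend on the fits. The weights in $\mathcal L_j^\pi$ involve only earlier gates, and $H_j$ involves only the fits of later gates. The two passes are therefore well defined, and each state, weight and score is computed once per run.

Each gate contributes at most three terms to (3). Training thus costs $O(Jn_{\max})$ operations per fold, and evaluation costs $O(MJn_{\max})$ in total. There are two losses per ratio gate, and each uses the states of two gates. The last claim follows from Theorem 1. ∎

### A.4 Proof of Theorem 3

By induction on $j$, each perturbed gate satisfies $dQ_{j,\theta}/dQ_j=1+O(\theta)$ uniformly. Indeed, a kernel preserves inequalities between measures, and a ratio gate multiplies or divides three such factors. Hence, uniformly almost everywhere, $\pi_{j,\theta}-\pi_j=O(\theta)$ and
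$$\mathsf E_{j,\theta}h_j=\frac{\mathsf E_j(h_j\,dQ_{c,\theta}/dQ_c)}{dQ_{b,\theta}/dQ_b}=\mu_j+O(\theta).$$

Apply Proposition 1 to the perturbed inputs, with the unperturbed true nuisances as fits. The messages depend only on the fits and the known kernels, so $\hat h_j=h_j$, and the remainder is $O(\theta^2)$. The perturbed value is therefore
$$\sum_{k'}P^{k'}[h_{k'}]+\theta P^k[gh_k]+O(\theta^2).$$
The first sum equals $\psi_0$ by Proposition 1, and $P^k[gh_k]=P^k[g\phi^k]$. ∎

### A.5 Proof of Theorem 4

**Structure of the proof.** Lemma A.1 converts log loss into an error in the square root of a ratio. Lemma A.2 propagates errors forward in Hellinger distance and then backward in $L_2$. Concentration inequalities complete the proof.

#### A.5.1 Helper lemmas

For finite measures with densities $u$ and $u'$ relative to a common measure, let $\mathrm{He}(Q,Q')=\|\sqrt u-\sqrt{u'}\|_2$. This is a metric, and Markov kernels do not increase it. For $0\le g\le\kappa$, we have $\mathrm{He}(gQ,gQ')\le\sqrt\kappa\,\mathrm{He}(Q,Q')$. With $e=\mathrm{He}(Q,Q')$ and $g$ bounded,
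$$\big|\|g\|_Q-\|g\|_{Q'}\big|\le e\|g\|_\infty,\qquad |Q'[g]-Q[g]|\le2e\|g\|_Q+e^2\|g\|_\infty. \tag{6}$$
The first bound is the triangle inequality. The second follows from $u'-u=2\sqrt u(\sqrt{u'}-\sqrt u)+(\sqrt{u'}-\sqrt u)^2$ and Cauchy–Schwarz.

**Lemma A.1 (Log loss).** *For $u,v\ge0$, let $l(p)=u\log(1+1/p)+v\log(1+p)$. Let $\bar p=\min(u/v,\kappa)$, with $\bar p=\kappa$ if $v=0$. For $p\in[0,\kappa]$,*
$$l(p)-l(\bar p)\ge v(\sqrt p-\sqrt{\bar p})^2/(1+\kappa).$$
*If also $p,v>0$ and $u\le\kappa v$, then $l(p)-l(\bar p)\le(u-pv)^2/(p(u+v))$.*

*Proof.* The case $v=0$ is immediate. Suppose $v>0$ and $u\le\kappa v$. Write $u/(u+v)=\sin^2\theta$ and $p/(1+p)=\sin^2\theta'$, with angles in $[0,\pi/2]$. Then $l(p)-l(\bar p)$ is $u+v$ times the Kullback–Leibler divergence between the Bernoulli laws with these means.

That divergence is at most the $\chi^2$ divergence, which gives the upper bound. It is at least the squared Hellinger distance,
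$$2-2\cos(\theta-\theta')\ge\sin^2(\theta-\theta')=\frac{(\sqrt u-\sqrt{pv})^2}{(u+v)(1+p)},$$
which gives the lower bound.

If $u>\kappa v$, split off the term $(u-\kappa v)\log(1+1/p)$, which is smallest at $p=\kappa$. Apply the previous case to the remaining terms. ∎

**Lemma A.2 (Propagation of errors).** *If the fits are $(\epsilon_\pi,\epsilon_\mu)$-accurate, then*
$$|\mathrm{Rem}|\le4\epsilon_\pi\Delta,\qquad \sum_{k\le K}\|\hat h_k-h_k\|_{P^k}\le\Delta.$$
*For a flat circuit, $|\mathrm{Rem}|\le4\kappa^2N\Gamma\epsilon_\pi\epsilon_\mu$.*

*Proof.* Define the weighted measures by $\hat Q_j[g]=\mathbb E[\omega_jg(Z_j)]$. They equal $P^k$ at inputs, $\hat Q_c\sigma_j$ at kernel gates, and $\hat\pi_j(S_j)\hat Q_c$ at ratio gates. For all gates, put
$$e_j=\mathrm{He}(\hat Q_j,Q_j),\qquad \eta_j=\|\hat h_j-h_j\|_{Q_j}.$$
For ratio gates, put $\tilde\mu_j=\mathsf E_j\hat h_j$ and
$$\tau_j=\|\sqrt{\hat\pi_j}-\sqrt{\pi_j}\|_{Q_b},\qquad \delta_j=\|\hat\pi_j-\pi_j\|_{Q_b},\qquad r_j=\|\hat\mu_j-\tilde\mu_j\|_{Q_b}.$$

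*Step 1: ratios.* Apply Lemma A.1 pointwise to the densities of $\hat Q_a$ and $\hat Q_b$, and let $\bar\pi$ be their clipped ratio. By (4),
$$\|\sqrt{\hat\pi_j}-\sqrt{\bar\pi}\|_{\hat Q_b}\le\sqrt{1+\kappa}\,\epsilon_\pi .$$
Since $\pi_j\le\kappa$, clipping can only bring the ratio closer to $\pi_j$. Using $Q_a=\pi_jQ_b$,
$$\|\sqrt{\bar\pi}-\sqrt{\pi_j}\|_{\hat Q_b}\le\mathrm{He}(\hat Q_a,\pi_j\hat Q_b)\le e_a+\sqrt\kappa\,e_b .$$
Passing from $\hat Q_b$ to $Q_b$ by (6) gives
$$\tau_j\le\sqrt{1+\kappa}\,\epsilon_\pi+e_a+2\sqrt\kappa\,e_b.$$
Compare both $\hat Q_j$ and $Q_j$ with $\hat\pi_j(S_j)Q_c$. Since $1\le\lambda_j\le\kappa$ and $\kappa\ge4$,
$$e_j\le\sqrt\kappa\,e_c+\sqrt{\lambda_j}\,\tau_j\le2\kappa\epsilon_\pi+\lambda_je_a+\kappa\lambda_je_b+\kappa e_c. \tag{7}$$

Also $e_k=0$ at inputs and $e_j\le e_c$ at kernel gates. By (1) and induction, both $e_j$ and $\sqrt{\lambda_j}\tau_j$ are at most $2\kappa\gamma_j\epsilon_\pi$. Using $\delta_j\le2\sqrt\kappa\,\tau_j$ and $\kappa(\gamma_b+\gamma_c)\le\gamma_j$, we obtain
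$$\lambda_j\delta_j\le4\kappa^2\gamma_j\epsilon_\pi,\qquad e_b+e_c\le2\gamma_j\epsilon_\pi. \tag{8}$$

*Step 2: regressions.* Given the state at gate $j$, later draws are independent of $\omega_c$. Hence
$$\mathcal L_j^\mu(\mu)=\hat Q_b[\mu^2]-2\hat Q_c[\hat h_j\,\mu(S_j)].$$
Let $\mathcal L^0(\mu)$ be the same expression with $Q_b$ and $Q_c$. It equals $\|\mu-\tilde\mu_j\|_{Q_b}^2$ plus a constant.

Put $G=\lambda_jB_j$ and $e=e_b+e_c$. For admissible $\mu$, let $g=\hat\mu_j-\mu$. Apply (6) to $g(\hat\mu_j+\mu)$ under $Q_b$ and to $2\hat h_jg(S_j)$ under $Q_c$. Each function has $L_2$ norm at most $2G\|g\|_{Q_b}$ and supremum norm at most $4G^2$. Therefore
$$\mathcal L^0(\hat\mu_j)-\mathcal L^0(\mu)\le\mathcal L_j^\mu(\hat\mu_j)-\mathcal L_j^\mu(\mu)+4Ge\|\hat\mu_j-\mu\|_{Q_b}+4G^2e^2. \tag{9}$$
Take $\mu=\tilde\mu_j$, which is admissible. Then $r_j^2\le G^2\epsilon_\mu^2+4Ger_j+4G^2e^2$. Solving this inequality and using (8),
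$$r_j\le G(\epsilon_\mu+5e)\le\lambda_jB_j(\epsilon_\mu+10\gamma_j\epsilon_\pi). \tag{10}$$

*Step 3: bias.* By Proposition 1, Cauchy–Schwarz, (8), (10) and (1),
$$|\mathrm{Rem}|\le\sum_{j\in\mathcal R}\delta_jr_j\le\sum_{j\in\mathcal R}4\kappa^2\gamma_jB_j\epsilon_\pi(\epsilon_\mu+10\gamma_j\epsilon_\pi)\le4\epsilon_\pi\Delta .$$
In a flat circuit $e_b=e_c=0$. Then $r_j\le\lambda_jB_j\epsilon_\mu$, which gives the sharper bound.

*Step 4: influence functions.* We bound the error of each message in the $L_2$ norm of its recipient. At a kernel gate it is at most $\eta_j$, by Jensen's inequality.

At a ratio gate, $\mathsf E_jh$ is a conditional mean times a density bounded by $\lambda_j$. So $(\mathsf E_jh)^2\le\lambda_j\mathsf E_j(h^2)$. Integrating against $Q_a=\pi_jQ_b$ gives
$$\|\tilde\mu_j-\mu_j\|_{Q_a}\le\sqrt{\lambda_j}\,\eta_j. \tag{11}$$
The errors of the three messages therefore satisfy
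$$\begin{aligned}
\|\hat\mu_j-\mu_j\|_{Q_a}&\le\sqrt\kappa\,r_j+\sqrt{\lambda_j}\,\eta_j,\\
\|\hat\pi_j\hat\mu_j-\pi_j\mu_j\|_{Q_b}&\le\lambda_jB_j\delta_j+\kappa r_j+\sqrt{\kappa\lambda_j}\,\eta_j,\\
\|\hat\pi_j(S_j)\hat h_j-\pi_j(S_j)h_j\|_{Q_c}&\le\sqrt{\lambda_j}B_j\delta_j+\sqrt\kappa\,\eta_j .
\end{aligned} \tag{12}$$
Each is at most the weight of its edge times $\eta_j+x_j$, where by (8) and (10)
$$x_j:=\lambda_jB_j\delta_j+\kappa r_j\le\kappa^2B_j(\epsilon_\mu+14\gamma_j\epsilon_\pi).$$

We have $\eta_J=0$. Unrolling these inequalities multiplies each $x_j$ by the total weight of the paths from the inputs to $j$, which is at most $\gamma_j$. By (1),
$$\sum_{k\le K}\eta_k\le\sum_{j\in\mathcal R}\gamma_jx_j\le\Delta. \qquad ∎$$

#### A.5.2 Proof of parts 1–3

Let $\hat h_{k,\ell}$ and $\mathrm{Rem}_\ell$ refer to the fits used for fold $\ell$, and let $\mathcal D_\ell^k$ be that fold. Put $\Lambda=\sum_k\mathbb E_{\mathcal D^k}[\phi^k]$. By the definition of $\mathrm{Rem}_\ell$,
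$$\hat\psi-\psi_0=\Lambda+\frac1L\sum_{\ell=1}^L(\Xi_\ell+\mathrm{Rem}_\ell),\qquad \Xi_\ell=\sum_k\Big\{\mathbb E_{\mathcal D^k_\ell}[\bar H-h_k]-P^k[\hat h_{k,\ell}-h_k]\Big\}.$$

We use Bernstein's inequality in the following form. A sum of independent centered variables, each bounded in absolute value by $u$ and with total variance at most $v$, exceeds $\sqrt{2vt}+2ut/3$ in absolute value with probability at most $2e^{-t}$.

Condition on the data and randomness used to train the fits for fold $\ell$, and suppose those fits are accurate. Then $\Xi_\ell$ is a sum of independent centered terms bounded by $4L\Gamma/n$. Given its observation, $\bar H$ has mean $\hat h_{k,\ell}$ and variance at most $B_k^2/M$. Hence
$$\mathbb E(\bar H-h_k)^2\le\|\hat h_{k,\ell}-h_k\|_{P^k}^2+B_k^2/M. \tag{13}$$
By Lemma A.2 and (1), the variance of $\Xi_\ell$ is at most $(L/n)(\Delta^2+\Gamma^2/M)$. So, outside an event of conditional probability at most $2e^{-t}$,
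$$|\Xi_\ell|\le\Big(\Delta+\frac\Gamma{\sqrt M}\Big)\sqrt{\frac{2Lt}n}+\frac{8L\Gamma t}{3n}.$$

The terms of $\Lambda$ are bounded by $2\Gamma/n$ and have total variance $s^2$. Thus $|\Lambda|\le s\sqrt{2t}+4\Gamma t/(3n)$ outside an event of probability at most $2e^{-t}$.

Take a union bound over these $L+1$ events and the event that some fit is inaccurate. The total probability is at most $\alpha+\beta$. The bound on $\mathrm{Rem}_\ell$ in Lemma A.2 now gives parts 1 and 2, including the flat case.

For part 3, use the Berry–Esseen inequality for independent summands (Shevtsova, 2010). It bounds the Kolmogorov distance from $\Lambda/s$ to $\mathcal N(0,1)$ by $0.56\,s^{-3}$ times the sum of the third absolute moments. That sum is at most $(2\Gamma/n)s^2$. Combine this with part 1 and $\Phi'\le1/\sqrt{2\pi}$. ∎

### A.6 Proof of Corollary 4

For each fixed $\alpha$ we have $\varrho=o(n^{-1/2})$. Part 3 of Theorem 4 then shows that $(\hat\psi-\psi_0)/s$ is asymptotically standard normal.

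By (13), Lemma A.2 and Markov's inequality, $\mathbb E_{\mathcal D^k}[(\bar H-h_k)^2]=o_P(1)$. Hence $\hat V_k=\|\phi^k\|^2_{P^k}+o_P(1)$. Since $\liminf ns^2>0$, it follows that $\hat s/s\to1$ in probability. ∎

### A.7 Proof of Proposition 2

Only Lemma A.2 needs to be replaced. Below, $C$ denotes constants depending on $\kappa$ and $J$. Set $\tilde\mu_j=0$ on the zero set of $\pi_j$. This does not affect Proposition 1, (11) or (12). By induction, $\hat Q_j$ and $Q_j$ have the same null sets. In particular, neither $Q_a$ nor $\hat Q_a$ charges the zero set.

By Lemma A.1, the excess log loss of $\hat\pi_j$ over $\pi_j$ under $(Q_a,Q_b)$ is at least $\tau_j^2/(1+\kappa)$. Both logarithms in the loss are Lipschitz on $[1/\kappa,\kappa]$, and $\delta_j\le2\sqrt\kappa\,\tau_j$. Changing measures by (6) gives
$$\tau_j^2\le C\{\epsilon_\pi^2+(e_a+e_b)\tau_j+e_a^2+e_b^2\}.$$
So $\tau_j\le C(\epsilon_\pi+e_a+e_b)$. The first inequality in (7) and forward induction give $e_j,\delta_j\le C\epsilon_\pi$.

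Since $\pi_j\ge1/\kappa$ off its zero set, (11) gives $\|\mu_j-\tilde\mu_j\|_{Q_b}\le\kappa\eta_j$. For $\mu$ vanishing on the zero set, $\mathcal L^0(\mu)$ is still $\|\mu-\tilde\mu_j\|_{Q_b}^2$ plus a constant. Taking $\mu=\mu_j$ in (9) therefore gives
$$r_j^2\le C\{\eta_j^2+\epsilon_\mu^2+\epsilon_\pi(r_j+\eta_j)+\epsilon_\pi^2\}.$$
So $r_j\le C(\eta_j+\epsilon_\mu+\epsilon_\pi)$. Backward induction with (12), starting from $\eta_J=0$, gives $r_j,\eta_j\le C(\epsilon_\mu+\epsilon_\pi)$. Finally,
$$|\mathrm{Rem}|\le\sum_{j\in\mathcal R}\delta_jr_j\le C\epsilon_\pi(\epsilon_\mu+\epsilon_\pi). \qquad ∎$$

### A.8 Proof of Theorem 5

We use random signs on small bins, as in Robins et al. (2009). Write $\delta=\epsilon_\pi$ and $\epsilon=\epsilon_\mu$.

**The models.** Let $C$ be uniform on $[0,1]$, let $W,Y\in\{\pm1\}$, and let $R,X\in\{0,1\}$. For a function $\xi=\xi(C)\in\{-1,0,1\}$, define $P_\xi$ by
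$$P(W=w\mid C)=\frac{1+\xi\delta w}2,\qquad P(R=1\mid C,W)=\frac1{2(1+\xi\delta W)},$$
$$P(X=1\mid C,W,R)=\frac{R(1+\xi\delta)}2,\qquad \mathbb E[Y\mid C,W,R,X]=X\,\frac{W/2+\xi\epsilon}{1+\xi\delta}.$$
These are valid conditional laws because $\delta,\epsilon\le1/4$.

To realize them in the diagram, generate $W$ and both potential outcomes of $Y$ from $C$ and one shared latent variable. Generate $R$ from $(C,W)$ and $X$ from $(C,R)$, with independent noises.

The true ratios are $\pi_{\rm in}=2R(1+\xi\delta W)$ and $\pi_{\rm out}=2X/(1+\xi\delta)$, both at most $4$. The causal effect and the value of the circuit are both
$$\psi(\xi)=(\delta/2+\epsilon)\,\mathbb E\Big[\frac\xi{1+\xi\delta}\Big].$$

**The fits.** Take
$$\hat\pi_{\rm in}=2R,\qquad \hat\pi_{\rm out}=2X,\qquad \hat\mu_{\rm out}=0,\qquad \hat\mu_{\rm in}=RW/2.$$
Under $\hat Q_{\rm in}=2R\,P_\xi$ and given $C$, the variable $W$ is uniform, and $X$ is independent of $W$ with mean $(1+\xi\delta)/2$. We check the four losses.

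- *Inner ratio.* The fit is optimal on $R=0$. On each of the two cells with $R=1$, apply the upper bound of Lemma A.1 with $u=(1+\xi\delta w)/2$, $v=1/4$ and $p=2$. Each cell contributes at most $\delta^2/5$.
- *Outer ratio.* The fit is optimal on $X=0$. On $X=1$, take $u=1$, $v=(1+\xi\delta)/2$ and $p=2$. The excess risk is at most $\delta^2/2$.
- *Outer regression.* The weighted regression function is $X\xi\epsilon/(1+\xi\delta)$. The excess risk is at most $2\epsilon^2/3$.
- *Inner regression.* The label is $2XY$, whose regression function is $R(W/2+\xi\epsilon)$. The excess risk is at most $\epsilon^2/2$.

The fits are thus $(\delta,\epsilon)$-accurate for every $\xi$.

**Indistinguishability.** Given $C$, the probability of $(W,Y)=(w,y)$ together with $(R,X)=(0,0)$, $(1,0)$ or $(1,1)$ is, respectively,
$$\frac{1+2\xi\delta w}8,\qquad \frac{1-\xi\delta}{16},\qquad \frac{1+\xi\delta+y(w/2+\xi\epsilon)}{16}.$$
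All three are affine in $\xi$.

Divide $[0,1]$ into $2n^2$ equal bins. In each bin, let $\xi$ equal an independent fair sign on the left half and the opposite sign on the right half. For every such $\xi$,
$$\psi(\xi)=-\frac{\delta(\delta/2+\epsilon)}{1-\delta^2}\le-\frac{\delta(\delta+\epsilon)}2,\qquad\text{whereas}\qquad\psi(0)=0.$$

With probability at least $3/4$, the $n$ covariates fall in distinct bins. Given such covariates, the values $\xi(C_i)$ are independent fair signs. Because the cell probabilities are affine in $\xi$, the rest of the sample then has the same conditional law as under $P_0$. The mixture of the laws $P_\xi^{\otimes n}$ is therefore within total variation distance $1/4$ of $P_0^{\otimes n}$.

An estimate cannot be at distance less than $\delta(\delta+\epsilon)/4$ from both target values. Its error probabilities under $P_0$ and under the mixture thus sum to at least $3/4$. Under $P_0$ or some $P_\xi$, the error probability is at least $3/8>1/3$. ∎
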